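\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cen}{\mathrm{cen}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Chase}{\mathrm{Chase}}

\title{\bfseries Fast Inference in Trees in the MPC Model:\\
A Conditional Phase Transition\\ at the Kesten--Stigum Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta et al.\ [SPAA'23] solve dynamic programming problems, including belief propagation, in $O(\log D)$ rounds in trees of diameter $D$, in the massively parallel computation model (MPC) with local memory $n^\delta$. This is known to be conditionally optimal in the worst case. Inference, however, is an average-case task in which an imperfect answer is still useful. We ask how much accuracy remains available in $o(\log D)$ rounds.

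We study the broadcast model: a state travels from the root through a noisy channel on each edge, and the task is to infer it from the leaves. The tree is given by parent pointers, with arbitrary identifiers. Assuming the $2$-cycle conjecture (for non-uniform algorithms with polynomially many machines), we prove the following.
\begin{enumerate}
\item In complete $d$-ary trees, for \emph{every} finite channel, $o(\log D)$ rounds give asymptotically the same accuracy as \emph{counting the leaves in each state}, which takes $O(1)$ rounds. Hence beating a random guess by a constant takes $O(1)$ rounds above the Kesten--Stigum bound, and $\Theta(\log D)$ rounds below it whenever it is possible at all.
\item The same transition occurs in Galton--Watson trees with bounded degrees, for binary and Potts channels with positive entries.
\item In complete ternary trees with random input bits, the root value of the \emph{tree median} problem cannot be guessed with probability better than $1/2+n^{-0.13}$ in $o(\log D)$ rounds.
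\end{enumerate}
\end{abstract}

\section{Introduction}

Gupta, Latypov, Maus, Pai, S\"arkk\"a, Studen\'y, Suomela, Uitto, and Vahidi \cite{GLM} gave a massively parallel framework for dynamic programming in trees, and statistical inference is one of its main applications. Their algorithm spends $O(\log D)$ rounds on a hierarchical clustering of the tree, and then $O(1)$ rounds on the problem itself. For inference, there are several reasons to hope that the expensive part can be avoided:
\begin{itemize}
\item The observations are random, and are not chosen by an adversary.
\item The shape of the tree is often simple and known in advance.
\item We may be content with any estimate that is better than a guess.
\end{itemize}
In this work we determine, for a standard model of inference in trees, how much these relaxations help.

\subsection{Setting: MPC Model}\label{ssec:model}

Let $0<\delta<1$ and $k\ge1$ be constants. A \emph{$(\delta,k)$-algorithm} for $n$-node inputs uses at most $n^k$ machines. In each round, each machine stores, sends, and receives at most $n^\delta$ words; we ignore constant factors here, as they can be absorbed by increasing $\delta$. The bounds on rounds and memory hold for all inputs. As in \cite{RVW}, algorithms are non-uniform: a machine may apply any function to its data, and all machines see a public random string. Our lower bounds rest on the $2$-cycle conjecture (see \cite{RVW,GKU,NS}) for this model.

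\begin{conjecture}\label{conj}
For all $\delta<1$ and $k$ there is $c>0$ such that, for all large even $n$, a $(\delta,k)$-algorithm needs at least $c\log n$ rounds to tell one undirected $n$-cycle from two $(n/2)$-cycles with error probability at most $1/3$ on every input.
\end{conjecture}

A rooted tree is given in the pointers-to-parents representation of \cite{GLM}, which is in particular a list of edges. The nodes have identifiers in $[n]=\{1,\dots,n\}$. Entry $i$ of the input array holds the parent of node $i$ and its label, if it has one. We also reveal the depth of the node, which can only help the algorithm.

Throughout, the identifiers are assigned by a uniformly random bijection, and probabilities include this choice. The distribution of the input thus depends only on the isomorphism class of the labeled rooted tree. Our lower bounds apply in particular to algorithms that work for arbitrary identifiers.

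\subsection{Setting: Broadcasting in Trees}

A \emph{channel} is a fixed $q\times q$ stochastic matrix $M$, with $q\ge2$. The root gets a uniformly random \emph{state} in $[q]$. Each child of a node in state $a$ independently gets state $b$ with probability $M(a,b)$. The nodes of generation $h$ are labeled with their states, and all other states are hidden. The \emph{accuracy} of an algorithm is the probability that it outputs the state of the root; guessing has accuracy $1/q$. We consider two families of trees, with $h\to\infty$:
\begin{itemize}
\item \textbf{Regular trees.} We run the process in the complete $d$-ary tree of height $h$, and then replace each edge with a path of $\ell\ge1$ edges. The resulting tree $T(d,h,\ell)$ has $n=\Theta(\ell d^h)$ nodes and diameter $D=2h\ell$. The usual case is $\ell=1$; we use $\ell$ only to reach larger diameters.
\item \textbf{Galton--Watson trees.} Each node of depth less than $h$ independently draws its number of children from a fixed distribution $\xi$ with mean $d>1$. If the tree reaches depth $h$, then $h\le D\le2h$.
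\end{itemize}

The \emph{census} of a generation is the list of the numbers of its nodes in each state. Let $\cen_h$ be the best accuracy of a rule that sees only the census of generation $h$. Let $\opt_h$ be the best accuracy of any rule; belief propagation attains it.

Let $\lambda$ be the second largest modulus of an eigenvalue of $M$, counted with multiplicity. The \emph{Kesten--Stigum bound} is $d\lambda^2=1$. In regular trees the census beats guessing by a constant above this bound, and it does not below it \cite{KS2,MP}. Belief propagation can go further. An example is the \emph{Potts channel} $M=zI+(1-z)J/q$, where $J$ is the all-ones matrix and $\lambda=|z|$. For $q\ge5$ and suitable $z>0$ with $dz^2<1$, the accuracy $\opt_h$ stays bounded away from $1/q$, both in regular trees \cite{Sly} and in Galton--Watson trees of bounded degree \cite[Theorem~1.13]{MSS}.

\subsection{Prior Work: Worst-Case Lower Bounds}

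Balliu, Latypov, Maus, Olivetti, and Uitto \cite{BLM} derive from the $2$-cycle conjecture an $\Omega(\log D)$ lower bound for connectivity in forests, and for a labeling problem designed to encode it. This is the sense in which \cite{GLM} is known to be optimal. It leaves open whether inference from random observations is easier. Sometimes it is: above the Kesten--Stigum bound, $O(1)$ rounds of counting already give a useful answer.

\subsection{Key New Contributions: Counting Is Optimal}

Our first result identifies the best accuracy of a fast algorithm in regular trees.

\begin{theorem}\label{thm:regular}
Assume Conjecture~\ref{conj}. Fix $d\ge2$, a channel $M$, and constants $\delta<1$, $k$, and $\varepsilon>0$. There is $c>0$ such that the following holds for all large $h$ and all trees $T(d,h,\ell)$ with at least $n^{\delta+\varepsilon}$ leaves. Every $(\delta,k)$-algorithm with at most $c\log D$ rounds has accuracy at most
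\[
\cen_{h-\lceil\sqrt h\rceil}+n^{-k}=\cen_h+o(1).
\]
If $d\lambda^2<1$, this is $1/q+o(1)$.
\end{theorem}

The theorem is tight in both accuracy and time: $O(1)$ rounds give accuracy $\cen_h$, and $O(\log D)$ rounds give $\opt_h-o(1)$ (Section~\ref{sec:prelim}). If $\delta+\varepsilon<1$, the condition on the leaves allows diameters from $\Theta(\log n)$ up to $n^{1-\delta-\varepsilon}$.

The proof uses the fact that a regular tree has many isomorphic subtrees. The large subtrees of a random tree are typically all different, and we need a second argument. Let
\[
\theta=\max_{a,b}\TV\bigl(M(a,\cdot),M(b,\cdot)\bigr),
\]
where $\TV$ is the total variation distance. We have $\theta=\lambda$ for every channel with $q=2$ and for every Potts channel.

\begin{theorem}\label{thm:gw}
Assume Conjecture~\ref{conj}. Let $\xi$ have bounded support and mean $d>1$, and let $M$ have positive entries and satisfy $d\theta^2<1$. For all $\delta<1$ and $k$ there is $c>0$ such that every $(\delta,k)$-algorithm with at most $c\log h$ rounds has accuracy at most $1/q+o(1)$ in the Galton--Watson tree with $h$ generations.
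\end{theorem}

Table~\ref{tab} lists the consequences, together with two further applications from Section~\ref{sec:further}.

\begin{table}[t]
\centering\small
\begin{tabular}{lllc}
\toprule
Goal & Instance & Regime & Rounds\\
\midrule
Beat guessing & regular, any channel & $d\lambda^2>1$ & $O(1)$\\
 & & $d\lambda^2<1$ & $\Theta(\log D)$\\
\midrule
Beat guessing & bounded-degree Galton--Watson, & $d\lambda^2>1$ & $O(1)$\\
 & positive binary or Potts channel & $d\lambda^2<1$ & $\Theta(\log h)$\\
\midrule
Beat guessing & ternary tree median, random bits & & $\Theta(\log D)$\\
Reach $\opt_h-o(1)$ & regular, Potts with $q=2$, $0<z<1$ & $d\lambda^2>1$ & $\Theta(\log D)$\\
\bottomrule
\end{tabular}
\caption{Round complexity on random inputs. To beat guessing means to do so by a constant; the rows with $d\lambda^2<1$ apply when some rule achieves this. The lower bounds are our contribution and assume Conjecture~\ref{conj}. Regular trees are as in Theorem~\ref{thm:regular}.}\label{tab}
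\end{table}

\subsection{Three-Step Approach}

The proofs are organized as follows:
\begin{enumerate}
\item We show that a fast algorithm does not notice a \textbf{rewiring} of many long parallel strands of the tree, not even with a polynomially small advantage (Section~\ref{sec:rewire}).
\item In regular trees, we use this to \textbf{shuffle} the subtrees formed by the last $\lceil\sqrt h\rceil$ generations. After the shuffle, the input depends on the root only through a census (Section~\ref{sec:regular}).
\item In random trees, we rewire single paths and leave their side branches random. It follows that the \textbf{influence} of one state on the output is about $d^{-h/2}$ at most. Changing the root changes about $(d\theta)^h$ states, and the product vanishes when $d\theta^2<1$ (Section~\ref{sec:gw}).
\end{enumerate}
For regular trees, the conclusion can be put as follows:
\begin{framed}
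\noindent Under the $2$-cycle conjecture, any constant improvement over counting the leaves costs as many rounds, up to a constant factor, as building the entire hierarchical clustering.
\end{framed}
\noindent The difficulty lies in finding out which observations belong to which part of the tree. Our lower bounds do not apply if, for example, the leaves come sorted from left to right.

\subsection{Further Discussion on Related Work}

\paragraph{Moitra, Mossel, and Sandon.}
The work \cite{MMS} studies circuits that know the position of each leaf. It shows that beating a guess is $\mathsf{NC}^1$-hard for one channel with $16$ states, and conjectures such hardness in general below the Kesten--Stigum bound. In that regime, hardness is known for low-degree polynomials, by Koehler and Mossel \cite{KM} and Huang and Mossel \cite{HM}. Jain, Koehler, Liu, and Mossel \cite{JKLM} prove lower bounds for message passing with bounded memory. Theorem~\ref{thm:regular} covers every channel and does not restrict the form of the estimator. As our input format is different, it does not settle the conjecture of \cite{MMS}.

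\paragraph{Ghaffari, Kuhn, and Uitto.}
The idea of laying out the distance layers of a graph along the paths of a connectivity instance comes from \cite{GKU}. The lower bounds obtained there and in \cite{CDP} concern component-stable algorithms. We need no such assumption, because the shape of our tree has the same distribution for all instances. Azarmehr et al.\ \cite{ABJ} avoid component stability for a different problem, the metric minimum spanning tree.

\paragraph{Other Related Work.}
Lemma~\ref{lem:chase} is a variant of the known argument that scales the $2$-cycle conjecture down to short paths \cite{BDE,CC,BLM}. In Lemma~\ref{lem:rewire} we use a standard hybrid argument and a commutator in the style of Barrington \cite{Bar}. The coupling in Section~\ref{ssec:coupling} is also standard.

\section{Preliminaries}\label{sec:prelim}

Sorting, summing, and broadcasting among polynomially many machines take $O(1)$ rounds \cite{GSZ}. We write $S_N$ for the permutations of $[N]$ and compose them from right to left.

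\paragraph{The Census in Regular Trees.}
The censuses of successive generations form a Markov chain, and so do the full state vectors. Hence $\cen_h$ and $\opt_h$ are non-increasing, and they have limits $\cen_\infty\le\opt_\infty$. Let $P_a$ be the distribution of the census of generation $h$ given root state $a$. Since $q\cdot\cen_h=\sum_x\max_aP_a(x)$,
\begin{equation}\label{eq:tv}
1+\max_{a,b}\TV(P_a,P_b)\le q\cdot\cen_h\le1+\sum_a\TV(P_a,P_1).
\end{equation}
By \cite[Theorem~1.5 and Proposition~5.1]{MP}, $\max_{a,b}\TV(P_a,P_b)$ tends to zero if $d\lambda^2<1$, and it has a positive limit if $d\lambda^2>1$. So $\cen_\infty=1/q$ in the first case and $\cen_\infty>1/q$ in the second.

\paragraph{The Census in Galton--Watson Trees.}
Let $\xi$ be bounded, $M$ positive, and $d\lambda^2>1$. We recall the second-moment argument of \cite{KS2,MP}. Take an eigenvector $Mf=zf$ with $|z|=\lambda$; it is not constant, as $\lambda<1$. Let $X_t$ be $(dz)^{-t}$ times the sum of $f$ over the states in generation $t$. This is a martingale, and its increments have second moment $O(d^t/(d\lambda)^{2t})$, which is summable. Given root state $a$, we thus have $\E X_h=f(a)$ and $\E|X_h|^2\le C$. Cauchy--Schwarz gives $|f(a)-f(b)|^2\le4C\cdot\TV(P_a,P_b)$, and \eqref{eq:tv} gives $\cen_h\ge1/q+\Omega(1)$.

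\paragraph{Upper Bounds.}
Accuracy $\cen_h$ takes $O(1)$ rounds: we compute $q$ sums, and one machine applies the best rule.

For $\opt_h$ we use \cite{GLM}. In bounded-degree trees, it evaluates in $O(\log D)$ rounds any dynamic program in which each cluster has an $O(1)$-word table that can be computed in linear space from the tables of its parts. A cluster has one edge towards the root and at most one edge coming from below. Our table lists, for each state of the top node, the joint probability of the observations in the cluster and of each state of the node below it, if there is one. Altogether, tables are combined by $O(n)$ additions and multiplications of nonnegative numbers, and the result is linear in each table. Floating-point numbers of $O(\log n)$ bits therefore give the $q$ likelihoods with relative error $1/n$, and hence accuracy $\opt_h-o(1)$. Both algorithms are deterministic and use $O(n)$ words in total.

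\section{Rewiring}\label{sec:rewire}

From here on we assume Conjecture~\ref{conj}. An algorithm \emph{accepts} if it outputs some value that we have fixed in advance.

\subsection{Definitions}

\begin{definition}[bundle]
A \emph{bundle} of width $N$ and height $r$ consists of
\begin{enumerate}
\item a rooted tree $U$, possibly with labels, and $N$ unlabeled leaves of $U$ of equal depth, called \emph{sockets};
\item a rooted tree $B$, the \emph{skeleton}, with root $o$ and all leaves at depth $r$;
\item labelings $x_1,\dots,x_N$ of the leaves of $B$;
\item for each non-leaf $u\in B$, a distribution of labeled rooted forests, called \emph{side forests}.
\end{enumerate}
\end{definition}

Any $\pi_1,\dots,\pi_r\in S_N$ turn a bundle into a random tree. Take $U$ and a node $(u,j)$ for each $u\in B$ and $j\in[N]$, where $(o,j)$ is the $j$th socket. Then:
\begin{itemize}
\item If $u$ has depth $i\ge1$ and parent $u'$ in $B$, the parent of $(u,j)$ is $(u',\pi_i(j))$.
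\item If $u$ is a leaf, $(u,j)$ has label $x_j(u)$.
\item If $u$ is not a leaf, we independently draw a side forest from the distribution of $u$, and make its roots children of $(u,j)$.
\end{itemize}

\begin{lemma}\label{lem:product}
Up to isomorphism, the distribution of this tree depends only on $\pi=\pi_1\cdots\pi_r$. It consists of $U$ and a copy of $B$ at each socket, with independent side forests, where the copy at socket $\pi(j)$ has the labeling $x_j$.
\end{lemma}
\begin{proof}
For $u$ at depth $i$, rename $(u,j)$ to $(u,\pi_1\cdots\pi_i(j))$. Now each node has the same second coordinate as its parent, and $x_j$ appears in copy $\pi(j)$. For each $u$, the renaming permutes $N$ independent and identically distributed side forests, which preserves their joint distribution.
\end{proof}

Given an algorithm, we can therefore write $p(\pi)$ for the probability that it accepts this random tree. Our goal is the following lemma.

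\begin{lemma}[rewiring]\label{lem:rewire}
For all $\delta<1$ and $k$ there are $c>0$ and $r_0$ with the following property. Consider a bundle with $\min\{r,N\}\ge r_0$ whose trees have at most $N^k$ nodes. Suppose that on these trees an algorithm uses local memory $N^\delta$, at most $N^k$ machines, and at most $c\log\min\{r,N\}$ rounds. Then $|p(\pi)-p(\pi')|\le N^{-k}$ for all $\pi,\pi'\in S_N$ of the same sign.
\end{lemma}

We cannot hope to hide the sign of a product, since it can be found in $O(1)$ rounds by counting the inversions of each factor. In our applications a symmetry will take care of it.

\subsection{Multiplying Permutations}

In the problem $\Chase(N,t)$ we are given the tables of $\phi_1,\dots,\phi_t\in S_N$, and we must decide whether $\phi_1\cdots\phi_t$ fixes the point $1$.

\begin{lemma}\label{lem:chase}
For all $\delta<1$ and $k$ there are $c>0$ and $t_0$ such that, for $t_0\le t\le N$, solving $\Chase(N,t)$ with error at most $1/3$, local memory $N^\delta$, and $N^k$ machines takes at least $c\log t$ rounds.
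\end{lemma}
\begin{proof}
Suppose that $R$ rounds suffice. To test whether the product maps $i$ to $j$, replace $\phi_1$ with $(1\ j)\phi_1$ and $\phi_t$ with $\phi_t(1\ i)$. Run all $N^2$ tests in parallel, each $O(\log N)$ times. This multiplies up to $t$ permutations in $R+O(1)$ rounds, with error at most $N^{-2}$.

Now take a $2$-cycle instance with $\nu=2\lfloor N/4\rfloor$ nodes. It has $2\nu\le N$ directed edges. Let $\phi$ map each directed edge $(u,v)$ to the edge $(v,w)$ with $w\ne u$, and add fixed points to get a permutation of $[N]$. Its table can be built by sorting. There are two cycles if and only if $\phi^{\nu/2}$ is the identity.

Write $\nu/2$ in base $t$; it has at most $2\log N/\log t$ digits. Start with $\psi=\mathrm{id}$, and for each digit $e$, from the most significant one, set $\psi\gets\psi^t$ and then $\psi\gets\psi\phi^e$. This computes $\phi^{\nu/2}$ with error $o(1)$ in $O((R+1)\log N/\log t)$ rounds. It is a $(\delta',k')$-algorithm for constants $\delta'<1$ and $k'$ that depend only on $\delta$ and $k$. Conjecture~\ref{conj} gives $R+1=\Omega(\log t)$.
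\end{proof}

\subsection{Proof of the Rewiring Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rewire}]
Suppose that $|p(\pi)-p(\pi')|>N^{-k}$. The even permutation $\pi^{-1}\pi'$ is a product of at most $N$ three-cycles. Applying them one at a time, we find $\rho\in S_N$ and a three-cycle $\gamma$ with
\begin{equation}\label{eq:gap}
|p(\rho)-p(\rho\gamma)|>N^{-k-1}.
\end{equation}
We use this gap to solve $\Chase(N-2,t)$ for $t=\lfloor(\min\{r,N\}-6)/4\rfloor$.

\emph{Encoding the instance.} Extend the input permutations to $[N]$ by fixing $N-1$ and $N$, and let $\phi$ be their product. Define
\[
g=\phi\,(1\ \ N{-}1)\,\phi^{-1}=(\phi(1)\ \ N{-}1),\qquad w=\bigl(g\,(1\ \ N)\bigr)^2.
\]
If $\phi(1)\ne1$, then $g$ and $(1\ N)$ are disjoint transpositions, and $w$ is the identity. If $\phi(1)=1$, then $w$ is a three-cycle $\gamma_0$ that does not depend on the instance. Choose $\kappa\in S_N$ with $\kappa\gamma_0\kappa^{-1}=\gamma$. Then $\rho\kappa w\kappa^{-1}$ equals $\rho$ on no-instances and $\rho\gamma$ on yes-instances. It is a product of $4t+6\le r$ factors, each of which is an input permutation, the inverse of one, or a fixed permutation. Pad this list with identities to get $\pi_1,\dots,\pi_r$.

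\emph{Sampling the tree.} The bundle and the fixed permutations are hard-wired. The side forests and the identifiers are read from the public random string. This determines the number of nodes and the whole input array, including all depths, except for the parent pointers of the nodes $(u,j)$ with $u\ne o$. Each of these is determined by one table entry $\pi_i(j)$. We invert the input tables and broadcast each entry to the positions that need it, in $O(1)$ rounds. By Lemma~\ref{lem:product}, the algorithm accepts the result with probability $p(\rho)$ on no-instances and $p(\rho\gamma)$ on yes-instances.

\emph{Deciding.} Run $\lceil N^{2k+3}\rceil$ independent copies of this experiment in parallel, and compare the fraction that accept with the hard-wired number $(p(\rho)+p(\rho\gamma))/2$. By \eqref{eq:gap} and Chebyshev's inequality, the error probability is at most $1/N$.

We have used local memory $O(N^\delta)$, $N^{O(k)}$ machines, and $c\log\min\{r,N\}+O(1)$ rounds, where the hidden constants depend only on $\delta$ and $k$. For small $c$ and large $r_0$, this contradicts Lemma~\ref{lem:chase}.
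\end{proof}

\section{Regular Trees}\label{sec:regular}

Let $m=h-\lceil\sqrt h\rceil$. The \emph{blocks} of $T(d,h,\ell)$ are the $d^m$ subtrees rooted in generation $m$, that is, at depth $m\ell$. We identify each of them with one tree $B$.

\subsection{Shuffling the Blocks}

\begin{lemma}\label{lem:shuffle}
Fix $d\ge2$, $\delta<1$, $k$, and $\varepsilon>0$. There is $c>0$ such that the following holds when $h$ is large and $d^h\ge n^{\delta+\varepsilon}$. If two labelings of the leaves of $T(d,h,\ell)$ differ by a permutation of the blocks, then a $(\delta,k)$-algorithm with at most $c\log D$ rounds accepts them with probabilities that differ by at most $n^{-k}$.
\end{lemma}
\begin{proof}
The first labeling defines a bundle of width $N=d^m$ and height $r=\lceil\sqrt h\rceil\ell$. Here $U$ is the tree down to depth $m\ell$, the skeleton is $B$, and the side forests are empty. The two probabilities are $p(\mathrm{id})$ and $p(\pi)$ for some $\pi$. If sockets $i$ and $j$ have the same ancestor in generation $m-1$, an automorphism of $U$ exchanges them and fixes the other sockets. Hence $p((i\ j)\pi)=p(\pi)$, and we may assume that $\pi$ is even.

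Let $\omega=\delta+\varepsilon/2$. For large $h$ we have $d^{\lceil\sqrt h\rceil}\le n^{\varepsilon/2}$, so $N\ge n^\omega$. Moreover, $r\ge\sqrt{h\ell}=\sqrt{D/2}$ and $N\ge D^\omega$, so $\log\min\{r,N\}=\Omega(\log D)$. Lemma~\ref{lem:rewire}, with parameters $\delta/\omega<1$ and $k/\omega$, bounds the difference by $N^{-k/\omega}\le n^{-k}$.
\end{proof}

\subsection{Only the Census Survives}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Let $a$ be the state of the root and $x$ the labeling of the leaves. Obtain $\tilde x$ from $x$ by an independent, uniformly random permutation of the blocks. Write $p_b(x)$ for the probability that the algorithm outputs $b$ on the labeling $x$. Lemma~\ref{lem:shuffle} holds for every output value and every labeling, so the accuracy satisfies
\[
\E\,p_a(x)\le\E\,p_a(\tilde x)+n^{-k}.
\]
Condition on all states in generations $0,\dots,m$. The labelings of the blocks are now independent, and the distribution of each is determined by the state of its root. After the random permutation, the distribution of $\tilde x$ depends only on the census of generation $m$. So a rule that sees only this census can sample $\tilde x$ and run the algorithm on it. This shows that $\E\,p_a(\tilde x)\le\cen_m$.

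Finally, $\cen_m$ and $\cen_h$ both tend to $\cen_\infty$, which is $1/q$ if $d\lambda^2<1$.
\end{proof}

\section{Galton--Watson Trees}\label{sec:gw}

In this section we prove Theorem~\ref{thm:gw}.

\subsection{Definitions}

Let $\Delta\ge2$ be the largest possible number of children, $\xi_0$ the smallest positive value $\xi(j)$, and $\mu>0$ the smallest entry of $M$. Choose $0<\eta<1/4$ so small that
\begin{equation}\label{eq:eta}
\theta d^{1/2+3\eta}<1\qquad\text{and}\qquad\zeta\delta<1,\quad\text{where }\zeta=\frac{1+2\eta}{1-2\eta}.
\end{equation}
Let $r=\lceil\sqrt h\rceil$, $m=h-r$, and $K=\lceil d^{(1-2\eta)h}\rceil$. We assume that $h$ is large. Let $2c$ be the constant of Lemma~\ref{lem:rewire} for the parameters $\zeta\delta$ and $\zeta k$, and fix a $(\delta,k)$-algorithm with at most $c\log h\le2c\log r$ rounds.

Let $W$ be the shape of the tree down to depth $m$, and let $Z$ be the number of its nodes at depth $m$. We call $W$ \emph{good} if
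\[
d^{(1-\eta)h}\le Z\le|W|\le d^{(1+\eta)h}.
\]
With probability $1-o(1)$, either $Z=0$ or $W$ is good. Indeed, the upper bound follows from $\E|W|=O(d^m)$ and Markov's inequality. The lower bound holds because, for bounded $\xi$, the ratio $Z/d^m$ converges almost surely to a limit that is positive unless the tree dies out \cite{KS1}.

Fix a good $W$. If we extend it from depth $m$ to depth $h$ with at most $\Delta$ children per node, the number of nodes is always
\begin{equation}\label{eq:size}
n\le|W|\Delta^{r+1}\le d^{(1+2\eta)h}\le K^\zeta.
\end{equation}
For $\sigma\in[q]^Z$, let $F(\sigma)$ be the acceptance probability when the states at depth $m$ are $\sigma$, and both the tree and the states below are generated at random.

\begin{lemma}[influence]\label{lem:influence}
If $\sigma$ and $\sigma'$ differ only at one node $v$, then $|F(\sigma)-F(\sigma')|\le d^{-h/2+2\eta h}$.
\end{lemma}

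To prove this, we first move the change from $v$ down to a single leaf, and then hide that leaf among many others.

\begin{definition}[comb]
A \emph{comb} of length $i\le r$ is a sequence $\tau=(w_0,\dots,w_{i-1})$ of words over $[q]$ such that $\xi(|w_s|+1)>0$ for all $s$.
\end{definition}

Given a comb $\tau$ and a state $b$, we build the subtree of $v$ as follows. Start with a path $v=v_0,v_1,\dots,v_i$. For $s<i$, give $v_s$ another $|w_s|$ children, with the states listed in $w_s$. Give $v_i$ the state $b$. From $v_i$ and from each of the additional children, continue the random process independently down to depth $h$. The other nodes of depth $m$ keep their states in $\sigma$ and get random subtrees as before.

Let $F_\tau(b)$ be the acceptance probability on this tree. Let $e_i$ be the maximum of $|F_\tau(b)-F_\tau(b')|$ over all combs of length $i$ and all states $b,b'$. The empty comb gives $|F(\sigma)-F(\sigma')|\le e_0$.

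\subsection{From a Subtree to a Leaf}

\begin{lemma}\label{lem:down}
For $i<r$ we have $e_i\le\Delta e_{i+1}$.
\end{lemma}
\begin{proof}
Fix a comb $\tau$ of length $i$. Condition on the number $j\le\Delta$ of children of $v_i$; its distribution does not depend on the state of $v_i$. Let $H(y)$ be the acceptance probability when these children have the states $y\in[q]^j$. As the state of $v_i$ is hidden, it affects only the distribution of $y$, and not the function $H$.

Suppose that $y$ and $y'$ differ in one position, and let $w$ list their other entries. The input does not record any order among the children, so $H(y)$ and $H(y')$ are two values of $F_{(\tau,w)}$. They differ by at most $e_{i+1}$. Hence any two values of $H$ differ by at most $\Delta e_{i+1}$, and so do any two averages of $H$.
\end{proof}

\subsection{Hiding One Leaf}

\begin{lemma}\label{lem:leaf}
We have $e_r=O(K^{-1/2})$, where the constant depends only on $M$.
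\end{lemma}
\begin{proof}
Fix a comb $\tau=(w_0,\dots,w_{r-1})$ and states $b\ne b'$. For the analysis, number the children of each node in the order in which they are generated. We call a node $u\ne v$ of depth $m$ a \emph{decoy} if following first children gives a path $u=u_0,\dots,u_r$ such that
\begin{itemize}
\item for each $s<r$, the list of states of the other children of $u_s$ is exactly $w_s$;
\item $u_1,\dots,u_{r-1}$ have state $1$, and $u_r$ has state $b$ or $b'$.
\end{itemize}
Whatever its own state, each $u$ is a decoy with probability at least $(\xi_0\mu^\Delta)^r=d^{-o(h)}$, independently of the others. As $W$ is good, the expected number of decoys is at least $2K$. By a Chernoff bound, there are at least $K$ of them, except with probability at most $e^{-K/4}$.

Suppose that this is the case, and select the first $K$ decoys in a fixed order. Condition on the set of decoys, and on the entire subtrees of all nodes of depth $m$ other than $v$ and the selected decoys. This conditioning does not involve the subtree of $v$, so it is common to $F_\tau(b)$ and $F_\tau(b')$. By the branching property, the following objects are still independent:
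\begin{itemize}
\item The subtrees hanging from the $K+1$ paths that start at $v$ and at the selected decoys. At position $s$ of any of these paths, they are ordinary processes started in the states $w_s$.
\item The labels at the ends of the $K$ selected paths. Each is $b$ with probability
\[
\beta=\frac{M(1,b)}{M(1,b)+M(1,b')}\in[\mu,1-\mu],
\]
and $b'$ otherwise.
\end{itemize}

Now also fix the labels $y\in\{b,b'\}^{K+1}$ at the ends of the $K+1$ paths, and let $G(y)$ be the acceptance probability. We have a bundle of width $K+1$ and height $r$: the tree $U$ is $W$ together with the subtrees that we fixed, the skeleton is a path, and the side forests at position $s$ are the processes started in $w_s$. Since $y$ has two equal entries, every rearrangement of $y$ is obtained by an even permutation. By \eqref{eq:eta}, \eqref{eq:size}, and Lemma~\ref{lem:rewire}, rearranging $y$ changes $G(y)$ by at most $1/K$. Hence there is a function $g$ with values in $[0,1]$ such that $|G(y)-g(j)|\le1/K$ whenever $y$ has exactly $j$ entries equal to $b$.

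Let $X\sim\mathrm{Bin}(K,\beta)$. The conditional acceptance probabilities for $b$ and $b'$ differ by at most
\[
|\E\,g(X+1)-\E\,g(X)|+\frac2K\le\TV(X+1,X)+\frac2K.
\]
The binomial distribution is unimodal, so $\TV(X+1,X)=\max_j\Pr[X=j]=O(K^{-1/2})$. Averaging over the conditioning and adding $e^{-K/4}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
By Lemmas~\ref{lem:down} and~\ref{lem:leaf}, $e_0=O(\Delta^rK^{-1/2})\le d^{-h/2+\eta h+o(h)}$.
\end{proof}

\subsection{From the Leaves to the Root}\label{ssec:coupling}

\begin{proof}[Proof of Theorem~\ref{thm:gw}]
Fix a good $W$ and a state $a$, and let acceptance mean output $a$. Run two broadcast processes in $W$, with root states $a$ and $1$, and couple them optimally on each edge, independently across edges. If they agree at a node, they agree at its children. If they disagree, they disagree at each child with probability at most $\theta$. Thus the expected number of disagreements at depth $m$ is at most $Z\theta^m$.

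Lemma~\ref{lem:influence} holds for all state vectors, so we can remove the disagreements one at a time. By \eqref{eq:eta} and $r=o(m)$,
\begin{align*}
\bigl|\Pr[\text{output }a\mid\text{root }a,W]-\Pr[\text{output }a\mid\text{root }1,W]\bigr|
&\le Z\theta^md^{-h/2+2\eta h}\\
&\le\bigl(\theta d^{1/2+3\eta}\bigr)^md^{(1/2+3\eta)r}=o(1),
\end{align*}
uniformly in $W$. The state of the root is uniform and independent of $W$. Hence the accuracy given $W$ is at most
\[
\frac1q\sum_a\Pr[\text{output }a\mid\text{root }1,W]+o(1)\le\frac1q+o(1).
\]
If $Z=0$, nothing is observed and the accuracy is at most $1/q$. The remaining shapes $W$ have total probability $o(1)$.
\end{proof}

\section{Further Applications}\label{sec:further}

\subsection{The Tree Median Problem on Random Inputs}

In the tree median problem of \cite{GLM}, the leaves hold numbers and every other node takes the median of the values of its children. It is solved there in $O(\log D)$ rounds. Lemma~\ref{lem:shuffle} shows that this much time is needed even to predict the root.

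\begin{theorem}
Assume Conjecture~\ref{conj}. For all $\delta<1$ and $k$ there is $c>0$ such that the following holds for large $h$. If the leaves of the complete ternary tree of height $h$ hold independent uniform values in $\{-1,1\}$, then a $(\delta,k)$-algorithm with at most $c\log D$ rounds outputs the value of the root with probability at most $1/2+n^{-0.13}$.
\end{theorem}
\begin{proof}
Let $m=h-\lceil\sqrt h\rceil$ and $N=3^m$. The values $y_1,\dots,y_N$ at depth $m$ are independent and uniform. Let $S$ be their sum, $f(y)$ the value of the root, and $g(S)=\E[f\mid S]$. Given $y$, the distribution of the labeling with randomly permuted blocks depends only on $S$. As in the proof of Theorem~\ref{thm:regular}, the success probability is therefore at most $1/2+\E|g(S)|/2+1/n$.

The function $f$ is odd and monotone, so $g$ is odd and non-decreasing. Thus $g(S)S=|g(S)|\,|S|$, and $|g(S)|$ is a non-decreasing function of $|S|$. Chebyshev's association inequality gives
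\[
\E|g(S)|\cdot\E|S|\le\E[g(S)S]=\sum_i\E[f(y)y_i]=3^m2^{-m}.
\]
The last step holds because the median of three independent uniform signs, given one of them, has expectation half of that sign. By H\"older's inequality, $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sqrt{N/3}$. Hence $\E|g(S)|\le\sqrt3\,(\sqrt3/2)^m$. The claim follows from $3^m=n^{1-o(1)}$ and $\log_3(2/\sqrt3)>0.1309$.
\end{proof}

\subsection{Optimal Inference Above the Kesten--Stigum Bound}

Consider the binary symmetric channel, that is, the Potts channel with $q=2$. The majority vote is known to be suboptimal for it (see \cite{MMS}). We show that this is true for every rule based on the census, so Theorem~\ref{thm:regular} gives a lower bound here as well.

\begin{theorem}
For the binary symmetric channel with $0<z<1$ and $dz^2>1$ in regular trees, $\cen_\infty<\opt_\infty$. Hence, under the assumptions of Theorem~\ref{thm:regular}, accuracy $\opt_h-o(1)$ takes $\Theta(\log D)$ rounds.
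\end{theorem}
\begin{proof}
The two limits do not depend on $\ell$, so let $\ell=1$. Let $L_v$ be the log-likelihood ratio of the two states of $v$, given the leaves below $v$, and let $L$ be its value at the root. Bayes' rule gives
\begin{equation}\label{eq:bp}
L_v=\sum_{u\text{ child of }v}f(L_u),\qquad f(x)=2\operatorname{artanh}\bigl(z\tanh(x/2)\bigr).
\end{equation}
The optimal rule follows the sign of $L$, and $\opt_h=1/2+\E\tanh(|L|/2)/2$. Deviating from this rule on a labeling $\omega$ reduces the accuracy by $\Pr[\omega]\tanh(|L(\omega)|/2)$.

The function $f$ is odd, increasing, bounded, and strictly concave on $[0,\infty)$, and $df'(0)=dz>1$. So $x\mapsto df(x)$ has a unique positive fixed point $x^*$, which attracts every $x>0$. The distributions of $L$ for $h\ge1$ are symmetric and supported in a common bounded interval. Take a weakly convergent subsequence. As $\opt_\infty\ge\cen_\infty>1/2$, the support of the limit contains $\pm x$ for some $x>0$.

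\emph{Two patterns.} A \emph{pattern} assigns $x$ or $-x$ to each node at some depth, and its \emph{value} is the result of \eqref{eq:bp} at the root. We construct two patterns that are permutations of each other and whose values have opposite signs.

Let $A$ be a pattern with negative value; initially it is the single entry $-x$. Placing a copy of $A$ at each leaf of a complete $d$-ary tree of height $i$ gives a pattern $A_i$. As $i\to\infty$, its value tends to $-x^*$, and the value of the all-positive pattern of the same depth tends to $x^*$. Use $d^2-1$ copies of $A_i$ and one all-positive pattern as the grandchildren of a new root. The value tends to
\[
-(d-1)f(x^*)-f\bigl((d-2)f(x^*)\bigr)<0.
\]
So for large $i$ the value is negative, and the fraction of negative entries has been multiplied by $1-d^{-2}$. By repeating this step we get a pattern $y$, of some depth $j$, with negative value and with at most half of its entries negative. The pattern $-y$ has positive value and at least as many negative entries as $y$. Make some of them positive until the counts agree. By monotonicity the value stays positive, and the resulting pattern $y'$ is a permutation of $y$.

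\emph{The loss of a census rule.} By continuity there is $\alpha>0$ such that the values of $y$ and $y'$ stay below $-\alpha$ and above $\alpha$, respectively, when each entry moves by less than $\alpha$. Consider the tree of height $h+j$, with $h$ in our subsequence. Let $Q$ be the distribution of the leaves when the states at depth $j$ are independent and uniform. It is invariant under permutations of the subtrees rooted at depth $j$. In the true process every state vector at depth $j$ has positive probability, so $\Pr[\omega]\ge\kappa Q(\omega)$ for all $\omega$, with $\kappa>0$ independent of $h$.

Let $E$ be the set of labelings for which each $L_v$ at depth $j$ differs from $y_v$ by less than $\alpha$. By the choice of $x$, the probability $Q(E)$ is bounded away from zero for large $h$. Let $\pi$ be a permutation of the subtrees that takes $y$ to $y'$. For $\omega\in E$, the labelings $\omega$ and $\pi\omega$ have the same census, but $L(\omega)<-\alpha$ and $L(\pi\omega)>\alpha$. These pairs are disjoint, and the best census rule, which we may take to be deterministic, deviates from the optimal rule on one member of each. Hence
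\[
\opt_{h+j}-\cen_{h+j}\ge\kappa\,Q(E)\tanh(\alpha/2),
\]
and the limits differ.
\end{proof}

\section{Conclusions}

Under the $2$-cycle conjecture, the $O(\log D)$ running time of \cite{GLM} remains optimal for inference from random observations in a regular tree of known shape. Asymptotically faster algorithms achieve only the accuracy of counting, and counting is useless below the Kesten--Stigum bound.

For Galton--Watson trees our answer is less complete. Theorem~\ref{thm:gw} needs bounded degrees and a positive channel, and it reaches the Kesten--Stigum bound only when $\theta=\lambda$. Does it hold with $\lambda$ in place of $\theta$ for all channels, and for Poisson degrees? And what is the best accuracy of a fast algorithm in such trees above the bound?

\end{document}
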